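# Marginal Stability in High-Dimensional Empirical Risk Landscapes: a quenched theorem, and applications to phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local minima of the empirical risk of a Gaussian single-index model on the unit sphere of $\mathbb R^d$, for a general smooth non-convex loss and $n\asymp d$ samples. Numerical solutions of the annealed Kac–Rice formula suggest that the most numerous minima are marginally stable. We prove that marginality is a general law, valid for typical data. For every $\delta>0$, with high probability, the minima whose Hessian has spectral gap at least $\delta$ either number at most a constant, or form a fraction at most $e^{-c\sqrt d}$ of all local minima. In noiseless problems this concerns the minima away from the signal. For losses with bounded curvature, the fraction is $e^{-cd}$ once $\delta$ exceeds an explicit threshold of order $d/n$. We also identify the boundedly many exceptions: they solve the replica symmetric equations and satisfy the replicon condition. For phase retrieval there are no exceptions near the equator, at any sample ratio. The proof computes no complexity and assumes nothing about replica symmetry breaking.

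## 1 Introduction

A non-convex empirical risk in high dimension can have a very large number of local minima. The curvature at these minima governs how they respond to changes in the data, and how local algorithms approach or leave them. A recurring prediction of glass physics is that, when minima are numerous, the most numerous ones are *marginal*: their smallest Hessian eigenvalue vanishes in the limit.

Maillard, Bonnaire and Biroli [1] met this phenomenon in phase retrieval. They solved an annealed Kac–Rice bound numerically and found the dominant minima to be marginal throughout the range they examined. They left open whether strictly stable minima are merely outnumbered. They also pointed out that a first-moment computation need not describe a typical data set.

We show that stable minima are outnumbered, for typical data, for a broad class of losses, and at every sample ratio. The only exception is a bounded number of minima described by replica symmetric theory.

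### 1.1 The setting: single-index models and phase retrieval

Let $(x_i,\xi_i)_{i\le n}$ be i.i.d., with $x_i\sim\mathcal N(0,I_d)$ and $n/d\to\alpha\in(0,\infty)$. The real label $\xi_i$ depends on $x_i$ only through $b_i=x_i\cdot\theta^\star$, where $|\theta^\star|=1$. The law $\mu$ of $(b_i,\xi_i)$ does not depend on $d$, and $\mathbb E\xi_i^2<\infty$. Let $\mathcal Y$ be the support of $\xi_i$. The empirical risk is
$$\hat R(\theta)=\frac1n\sum_{i=1}^n\ell(x_i\cdot\theta,\xi_i),\qquad \theta\in\mathcal S^{d-1}.\tag{1}$$

Primes denote derivatives in the first variable. We assume that $\ell,\ell',\ell'',\ell'''$ are continuous on $\mathbb R\times\mathcal Y$ and that, for some $L\ge1$,
$$|\ell'(0,\xi)|\le L(1+|\xi|),\qquad -L\le\ell''(y,\xi)\le L(1+y^2),\tag{2}$$
$$|y\ell''|\le L(1+|y|+|\ell'|),\qquad |\ell'''|\le L(1+|\ell''|).\tag{3}$$
Apart from the condition at $y=0$, these hold whenever $\ell''$ and $\ell'''$ are bounded. They also hold for the phase retrieval loss of [1], where $\xi_i=b_i$ and
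$$\ell_a(y,\xi)=\frac{(y^2-\xi^2)^2}{a+\xi^2},\qquad a>0.\tag{4}$$
Indeed, with $m=y^2/(a+\xi^2)$ we have $12m-4\le\ell_a''\le12m$, $|y\ell_a''-3\ell_a'|\le8|y|$ and $|\ell_a'''|\le12(1+m)/\sqrt a$.

### 1.2 Summary of contributions

**A quenched marginal stability theorem –** Minima with a spectral gap are either boundedly many or a vanishing fraction of all minima (Theorem 1).

**Characterization of the exceptions –** Stable minima that are not outnumbered satisfy the replica symmetric equations, and each solution accounts for at most one of them (Theorem 2). Hence a single stable minimum that violates these equations forces at least $e^{c\sqrt d}$ local minima.

**Phase retrieval –** For even losses, stable minima near the equator are always outnumbered (Corollary 3).

### 1.3 Related works

The Kac–Rice method was adapted to empirical risks in [2] and developed in [1, 3, 4]. These works treat expected numbers of critical points. Montanari and Saeed [4] give conditions under which the first moment concentrates on solutions of the replica symmetric equations. Our equations (7) are a spherical version of theirs.

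The mechanism behind our theorem comes from physics. For TAP states, Aspelmeier, Bray and Moore [5] and Parisi and Rizzo [6] linked a soft Hessian mode to the breaking of a supersymmetry; see also [7, 8]. Our integration by parts identities are a rigorous counterpart of the supersymmetric Ward identities. Recent replica and supersymmetric computations address the quenched count [9, 10].

For pure spherical spin glasses, marginality of the dominant minima can be read from explicit first and second moments [11, 12]. Sellke [13] studies marginality of ground states, and Huang and Sellke [14] study the hardness of finding stable optima. We know of no earlier proof of marginality for the typical local minima of an empirical risk.

We borrow two techniques. Stein's identity is combined with derivatives of the minimizer in the analysis of convex M-estimators, for example in [15]. The two-replica fixed-point argument is in the spirit of Bolthausen [16].

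### 1.4 Organization of the paper

Section 2 sketches the argument, states the results and applies them to phase retrieval. Section 3 discusses limitations. Appendices A–C contain the full proof of Theorem 2, from which the other results follow.

### 1.5 Notations

- $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|$ is the operator norm.
- $X\in\mathbb R^{n\times d}$ has rows $x_i$, and $X_T$ is its restriction to the rows in $T$.
- $d_{\rm BL}$ is the bounded Lipschitz distance between probability measures.
- "With high probability" (w.h.p.) means with probability tending to one.

## 2 Landscape analysis via continuation of stable minima

### 2.1 Setting and objectives

**Stable minima –** For $\theta\in\mathcal S^{d-1}$ put $q=\theta\cdot\theta^\star$ and
$$y=X\theta,\quad p_i=\ell'(y_i,\xi_i),\quad D=\mathrm{diag}\big(\ell''(y_i,\xi_i)\big),\quad t=\frac{y\cdot p}{n},\quad M=\frac{X^\top DX}{n}-tI.$$
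The point $\theta$ is critical exactly when
$$X^\top p=nt\,\theta.\tag{5}$$
The spherical Hessian $H$ is the compression of $M$ to $\theta^\perp$. Let $\lambda(\theta)$ be its smallest eigenvalue. A critical point is a *$\delta$-stable minimum* if $\lambda(\theta)\ge\delta$.

When $\lambda(\theta)>0$, let $G=H^{-1}$ on $\theta^\perp$, with $G\theta=0$. The *profile* of $\theta$ is $(q,\tau,\hat\nu)$, where
$$\tau=\frac1n\operatorname{tr}G,\qquad \hat\nu=\frac1n\sum_i\delta_{(y_i,b_i,\xi_i)}.$$
The distance between two profiles is $|q-q'|+|\tau-\tau'|+d_{\rm BL}(\nu,\nu')$.

**Counts –** Let $N_\delta(Q)$ be the number of $\delta$-stable minima with $q\in Q$, and let $Q_\eta$ be the $\eta$-neighbourhood of $Q$. Let $(B,\Xi)\sim\mu$. A closed set $Q\subseteq[-1,1]$ is *admissible* if it contains no point $q\in\{-1,1\}$ for which $\ell'(qB,\Xi)=0$ almost surely. Every compact subset of $(-1,1)$ is admissible. If neither $\pm\theta^\star$ fits the data exactly in this sense, then $[-1,1]$ is admissible too.

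**Two regimes –** Let $\omega=\sup_{y,y',\xi}\{\ell''(y,\xi)-\ell''(y',\xi)\}$. All results hold in both of the following regimes.

- **(a)** $\delta>0$ is arbitrary, $\delta_0=\delta/2$, and $a_d=\sqrt d$.
- **(b)** $\omega<\infty$, $\delta>\omega/\alpha$, $\delta_0=(\delta-\omega/\alpha)/2$, and $a_d=d$.

**Replica symmetric profiles –** Fix $\kappa\in(0,1)$. Let $|q|<1$ and $\tau>0$ be such that $1+\tau\ell''\ge\kappa$ on $\mathbb R\times\mathcal Y$. With $\Gamma\sim\mathcal N(0,1)$ independent of $(B,\Xi)$, define $Y,U,U'$ by
$$Y+\tau\ell'(Y,\Xi)=qB+\sqrt{1-q^2}\,\Gamma,\qquad U=\tau\ell'(Y,\Xi),\qquad U'=\frac{\tau\ell''(Y,\Xi)}{1+\tau\ell''(Y,\Xi)}.\tag{6}$$
Let $\mathcal R_\kappa$ be the set of profiles $(q,\tau,\mathrm{Law}(Y,B,\Xi))$ for which
$$\alpha\,\mathbb EU^2=1-q^2,\qquad \mathbb E[BU]=q\Big(\mathbb EU'-\frac1\alpha\Big),\qquad \alpha\,\mathbb EU'^2\le1-\kappa.\tag{7}$$
The last inequality is the replicon condition. The set $\mathcal R_\kappa$ may be empty, in which case the distance to it is infinite.

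### 2.2 Sketch of the argument

**Stable minima persist –** A stable minimum moves smoothly when $X$ is perturbed. The pairs (data, stable minimum) therefore form a manifold, which carries the Gaussian measure times the counting measure.

**Integration by parts –** Suppose that some family of stable minima is not outnumbered. Then a neighbourhood of the family has a measure not much larger than the family itself. This gives a probability measure under which we can integrate by parts as if the minimum were a smooth function of $X$ alone. The resulting identities force the profile to be replica symmetric.

**Rigidity –** We then apply the same identities to pairs of minima with nearly equal $(q,\tau)$. The replicon condition forces their distance to tend to zero. A finer identity, at the scale of this distance, shows that they must coincide.

### 2.3 Main theoretical results

**Theorem 1 (marginal stability).** *In either regime, let $Q$ be admissible and $\eta>0$. There are $c,C>0$ such that w.h.p.*
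$$N_\delta(Q)\le\max\big\{C,\ e^{-c\,a_d}N_{\delta_0}(Q_\eta)\big\}.\tag{8}$$

Let $N$ be the number of local minima with overlap in $Q_\eta$. Since $N\ge N_{\delta_0}(Q_\eta)$, the $\delta$-stable minima with overlap in $Q$ form a fraction at most $\max\{C/N,e^{-c\sqrt d}\}$ of them. In particular, suppose that $[-1,1]$ is admissible and that the number of local minima is finite and diverges in probability. Then a uniformly chosen local minimum satisfies $\lambda(\theta)\to0$ in probability.

**Theorem 2 (the exceptions).** *In either regime there is $\kappa>0$ with the following property. For every admissible $Q$ and $\eta>0$, there are $c,\varepsilon>0$ such that w.h.p.:*

1. *The number of $\delta$-stable minima with $q\in Q$ whose profile is at distance at least $\eta$ from $\mathcal R_\kappa$ is at most $e^{-c\,a_d}N_{\delta_0}(Q_\eta)$.*
2. *The number of ordered pairs of distinct $\delta$-stable minima with $q^1,q^2\in Q$ and $|q^1-q^2|+|\tau^1-\tau^2|\le\varepsilon$ is at most $e^{-c\,a_d}N_{\delta_0}(Q_\eta)^2$.*

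Suppose that the landscape has $e^{o(a_d)}$ local minima w.h.p. Then both upper bounds are smaller than one. So every $\delta$-stable minimum with overlap in $Q$ is asymptotically replica symmetric, and no two of them approach the same solution of (7).

*Proof of Theorem 1.* At a $\delta$-stable minimum, $0<\tau\le d/(n\delta)$. Divide the range of $(q,\tau)$ into a bounded number $n_0$ of cells of $\ell^1$-diameter at most $\varepsilon$. If $N_\delta(Q)\ge2n_0$, the number of ordered pairs of distinct minima in a common cell is at least
$$N_\delta(Q)^2/n_0-N_\delta(Q)\ge N_\delta(Q)^2/(2n_0).$$
Part 2 of Theorem 2 gives (8), with a smaller $c$. ∎

### 2.4 Applications: the equator of phase retrieval

**Corollary 3.** *Suppose that $\ell(\cdot,\xi)$ is even, as in (4). For every $\alpha$ and $\delta>0$ there is $q_0>0$ such that, for all closed $Q\subseteq[-q_0,q_0]$ and $\eta>0$, there is $c>0$ for which w.h.p.*
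$$N_\delta(Q)\le e^{-c\sqrt d}N_{\delta/2}(Q_\eta).$$

*Proof.* Take a profile in $\mathcal R_\kappa$. Given $\Xi$, the variable $U$ is an odd function of $qB+\sqrt{1-q^2}\,\Gamma$. The derivative of this function is $U'$, and $|U'|\le1/\kappa$. Hence $|\mathbb E[U\mid B,\Xi]|\le|qB|/\kappa$. The Gaussian Poincaré inequality and (7) give
$$1-q^2=\alpha\,\mathbb EU^2\le(1-q^2)(1-\kappa)+\alpha q^2/\kappa^2.$$
So $|q|\ge2q_0$, where $4q_0^2=\kappa^3/(\alpha+\kappa^3)$. Apply part 1 of Theorem 2 with $\min\{\eta,q_0\}$ in place of $\eta$. ∎

This is a quenched counterpart of the marginality observed at $q=0$ in [1], valid for every $a$ and $\alpha$. Near the equator, either there is no $\delta$-stable minimum, or there are at least $e^{c\sqrt d}$ minima and the $\delta$-stable ones are negligible among them.

## 3 Conclusion

Away from an exactly fitted signal, a Gaussian single-index landscape cannot have many local minima of which a positive fraction are stable. The proof does not need to know how many minima there are, or how they are arranged.

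**Limitations –** Our notion of marginality concerns the smallest eigenvalue. It does not distinguish a bulk touching zero, as observed in [1], from an isolated soft mode, as in [5, 6]. For small $\delta$ we obtain the rate $\sqrt d$ rather than $d$, because moving a single sample by a bounded amount may destroy a minimum. The constant $c$ comes from compactness and is not explicit. Finally, we do not determine for which losses and sample ratios many minima exist.

## Appendix A. Deterministic estimates at stable minima

From now on $d$ is large. Constants $c,C>0$ depend only on $\alpha,\mu,\ell,\delta$, the regime, and any test function in use. They do not depend on $Q$ or $\eta$.

### A.1 Good data

Let $\mathcal G_K$ be the set of matrices $X$ such that $\|X\|\le K\sqrt n$, and $|X^\top u|\ge\sqrt n\,|u|/K$ for every $u$ with at most $n/K$ nonzero entries. Call the data *good* if $X\in\mathcal G_K$, $|\xi|^2\le Kn$, and all $\xi_i\in\mathcal Y$. In regime (b) we also require $\|X_T\|^2\le(1+\gamma)d$ for all $|T|\le\gamma'n$. The small constant $\gamma$ is fixed in Lemma 7.

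The singular values of a $k\times d$ standard Gaussian matrix lie in $[\sqrt d-\sqrt k-s,\sqrt d+\sqrt k+s]$ with probability at least $1-2e^{-s^2/2}$ [17]. By a union bound over sets of rows, the data are good w.h.p. if $K$ is large and $\gamma'=\gamma'(\gamma)$ is small. We fix such a $K$, and keep the labels of a good data set fixed when we vary $X$.

If $X\in\mathcal G_{2K}$ and $|T|\le n/2K$, then writing $X^\top u_T=X^\top u-X^\top u_{T^c}$ gives
$$|u|\le C\big(|u_{T^c}|+|X^\top u|/\sqrt n\big)\qquad\text{for all }u\in\mathbb R^n.\tag{9}$$

### A.2 One minimum

Call $(X,\theta)$ *regular* if $X\in\mathcal G_{2K}$ and $\theta$ is a $\delta_0$-stable minimum. Put $z_*=\delta_0/2$. For $z\in\{0,z_*\}$, let $G_z=(H-z)^{-1}$ on $\theta^\perp$, with $G_z\theta=0$. Set
$$\tau_z=\frac{\operatorname{tr}G_z}{n},\qquad A_{z,i}=\frac{x_i\cdot G_zx_i}{n},\qquad m_z=G_zM\theta-\theta,\qquad \Phi=I+|D|,$$
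where $|D|$ denotes the entrywise absolute value. We omit the index $z=0$. Checking the components along $\theta^\perp$ and $\theta$ gives
$$(M-z)G_z=I+\theta m_z^\top.\tag{10}$$
For two regular points, with $\Delta=\theta^1-\theta^2$, equation (10) and its transpose give
$$G_z^1-G_z^2=G_z^1(M^2-M^1)G_z^2+G_z^1\Delta\,(m_z^2)^\top+m_z^1\,\Delta^\top G_z^2.\tag{11}$$

**Lemma 4.** *At a regular point,*
$$|t|+|m_z|\le C,\qquad c\le\tau_z\le C,\qquad |y|+|p|+|Dy|+\|\Phi XG_z\|\le C\sqrt n.$$
*In particular $0\le\Phi_iA_{z,i}\le C$.*

*Proof.* We have $|y|\le C\sqrt n$. By (2), $y_ip_i\ge-C(1+y_i^2+\xi_i^2)$, so $t\ge-C$. Also by (2),
$$0\le\operatorname{tr}H\le\frac{\|X\|^2}{n}\sum_iL(1+y_i^2)-(d-1)t.$$
Hence $t\le C$ and $\operatorname{tr}H\le Cd$. It follows that $\tau_z\ge\tau\ge(d-1)^2/(n\operatorname{tr}H)\ge c$. The upper bound on $\tau_z$ follows from $\|G_z\|\le1/z_*$.

For a large constant $C_0$, the set $T=\{i:|y_i|+|\xi_i|>C_0\}$ has at most $n/2K$ elements. Off $T$, both $p_i$ and $D_i$ are bounded. Equations (5) and (9) give $|p|\le C\sqrt n$, and then (3) gives $|Dy|\le C\sqrt n$. Thus $|M\theta|$ and $|m_z|$ are bounded.

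Finally, let $|v|=1$ and $u=DXG_zv$. Then $|u_{T^c}|\le C\sqrt n$, and $|X^\top u|\le Cn$ by (10). So (9) gives $|u|\le C\sqrt n$. ∎

By the implicit function theorem, a regular minimum continues locally as a $C^2$ function of $X$, and $G_z$ is $C^1$. We write $\partial_V$, or a dot, for the derivative in a direction $V\in\mathbb R^{n\times d}$.

**Lemma 5.** *At a regular point,*
$$\dot\theta=-\frac1nG(V^\top p+X^\top DV\theta),\qquad \dot y=V\theta+X\dot\theta,\tag{12}$$
$$\dot G_z=-\frac1nG_z(V^\top DX+X^\top DV)G_z+R_z[V],\tag{13}$$
*where $R_z[V]$ is a linear function of $(\dot y,\dot\theta)$. Moreover,*
$$\sqrt n\big(|\dot\theta|+|\dot t|+|\dot\tau_z|\big)+|\Phi\dot y|+|R_z[V]|+|\dot G_z|\le C|V|.$$

*Proof.* Differentiating (5) gives
$$V^\top p+X^\top D\dot y=n\dot t\,\theta+nt\,\dot\theta.$$
Projecting on $\theta^\perp$ gives (12). Lemma 4 then bounds $\dot\theta$, $\dot y$ and $\dot t=(p+Dy)\cdot\dot y/n$. The display now gives $|X^\top D\dot y|\le C\sqrt n|V|$. So (9), with the set $T$ of the previous proof, bounds $D\dot y$.

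Differentiating (11) gives (13), with
$$R_z[V]=-\frac1nG_zX^\top\dot DXG_z+\dot t\,G_z^2+G_z\dot\theta\,m_z^\top+m_z\dot\theta^\top G_z.$$
By (3), $|\dot D_i|\le L\Phi_i|\dot y_i|$. The first term therefore has Frobenius norm at most $L\|\Phi XG_z\|\,|\dot y|\,\|XG_z\|/n\le C|V|$. The other terms, including those of (13), obey the same bound. Finally, $|\dot\tau_z|\le\sqrt d\,|\dot G_z|/n$. ∎

Put $\chi_i=1-A_iD_i$. Taking $V=e_iv^\top$ in (12) gives
$$\partial_{e_iv^\top}y_i=(v\cdot\theta)\chi_i-\frac{p_i\,x_i\cdot Gv}{n},\qquad \Phi_i|\chi_i|\le C,\qquad \sum_i\Phi_i\frac{|p_i\,x_i\cdot Gv|}{n}\le C|v|.\tag{14}$$
The bound on $\chi_i$ is Lemma 5 with $V=e_i\theta^\top$. The last bound follows from Lemma 4 and Cauchy–Schwarz.

### A.3 Two minima

**Lemma 6.** *Let $(X,\theta^1)$ and $(X,\theta^2)$ be distinct regular points. Write $s=|\theta^1-\theta^2|$, $\Delta y=y^1-y^2$ and $\Delta p=p^1-p^2$. Then*
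$$|t^1-t^2|+|\tau^1-\tau^2|+(|\Delta y|+|\Delta p|)/\sqrt n\le Cs.$$
*If $s\le c$, then also*
$$s^2\le\frac Cn\sum_i\min\{1,\Delta y_i^2\}\,(\Delta y_i^2+\Delta p_i^2).\tag{15}$$
*Consequently $s\ge c/\sqrt d$, and $X$ has at most $(C\sqrt d)^d$ minima that are $\delta_0$-stable.*

*Proof.* The function $\ell'+Ly$ is nondecreasing. So between $y_i^1$ and $y_i^2$ we have $|\ell'|\le|p_i^1|+|p_i^2|+L|\Delta y_i|$. By (3), $|(y\ell')'|\le C(1+|y|+|\ell'|)$, and Cauchy–Schwarz gives $|t^1-t^2|\le Cs$.

By (5), $|X^\top\Delta p|\le Cns$. Also $|\Delta p_i|\le C|\Delta y_i|$ whenever $y_i^1$ and $y_i^2$ are bounded. So (9) bounds $\Delta p$.

Let $\varphi=L+1+\ell''$, which is comparable to $1+|\ell''|$. By (3), both $\log\varphi$ and $1/\varphi$ are $C$-Lipschitz in $y$. Hence $|D_i^1-D_i^2|\le C\Phi_i^1\Phi_i^2|\Delta y_i|$. Equation (11) and Lemma 4 give $|G^1-G^2|\le C\sqrt n\,s$, which bounds $\tau^1-\tau^2$.

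Put $u=\Delta p-D^1\Delta y$. Subtracting the two equations (5) gives
$$M^1\Delta=-X^\top u/n+(t^1-t^2)\theta^2.$$
Apply $G^1$, and use (10), $\theta^1\cdot\Delta=s^2/2$ and $G^1\theta^2=-G^1\Delta$. This yields
$$s\le C|(\Phi^1)^{-1}u|/\sqrt n+Cs^2.$$
Now $|u_i|/\Phi_i^1\le|\Delta p_i|+|\Delta y_i|$ always. If $|\Delta y_i|\le1$, Taylor's formula gives $|u_i|/\Phi_i^1\le C\Delta y_i^2$. This proves (15).

Since $\max_i\Delta y_i^2\le Cns^2$, inequality (15) implies $s^2\le Cns^4$. The last claim follows by packing. ∎

### A.4 Continuation

**Lemma 7.** *There is $r_0>0$ with the following property. Put $r_*=r_0$ in regime (a) and $r_*=r_0\sqrt d$ in regime (b). Let $\theta$ be a $\delta$-stable minimum for good data $X$. Along any piecewise $C^1$ path of matrices from $X$ of Frobenius length $l\le2r_*$:*

- *the path stays in the interior of $\mathcal G_{2K}$;*
- *$\theta$ continues uniquely as a critical point, with $\lambda\ge3\delta_0/2$;*
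- *$\theta$, $t$, $\tau_z$ and $\hat\nu$ change by at most $Cl/\sqrt d$, if the $b_i$ are held fixed.*

*In regime (b), distinct $\delta$-stable minima for good data are at distance at least $c$.*

*Proof.* The first claim holds once $2r_*\le\sqrt n/4K$. While the continued point is regular, Lemma 5 gives the third claim. It remains to bound $\lambda$ during that time, since the implicit function theorem then extends the continuation along the whole path.

In regime (a), Lemma 5 gives $1/\lambda=\|G\|\le1/\delta+Cl$. This suffices for small $r_0$.

In regime (b), $\ell''$, $\ell'''$ and $\|M\|$ are bounded. Suppose that $|y'-y|\le r\sqrt n$, and that each $D_i'$ is an average of values of $\ell''(\cdot,\xi_i)$ between $y_i$ and $y_i'$. The set $T=\{i:|y_i'-y_i|>\gamma\}$ has at most $r^2n/\gamma^2$ elements. We have $D_i-D_i'\le\omega$ on $T$, and $D_i-D_i'\le C\gamma$ off $T$. Choosing first $\gamma$ and then $r$ small,
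$$X^\top(D-D')X/n\preceq\big(\omega(1+\gamma)d/n+C\gamma\big)I\preceq(\omega/\alpha+\delta_0/4)I.\tag{16}$$
Along the path, the changes in $X$, $t$ and the tangent space cost at most $Cr_0$. Therefore
$$\lambda\ge\delta-\omega/\alpha-\delta_0/4-Cr_0\ge3\delta_0/2.$$

For two minima at small distance $s$, apply (16) with $D_i'=\Delta p_i/\Delta y_i$, read as $D_i^1$ when $\Delta y_i=0$. By (5), $\Delta p\cdot\Delta y/n=(t^1+t^2)s^2/2$. Hence
$$\delta s^2-Cs^3\le\Delta^\top M^1\Delta\le(\omega/\alpha+\delta_0/4)s^2+Cs^3,$$
which forces $s\ge c$. ∎

## Appendix B. From counting to integration by parts

Take $\theta^\star=e_1$. Write $X=be_1^\top+Z$, where $Z$ is standard Gaussian in $\mathcal Z=\{V:Ve_1=0\}$ and independent of $(b,\xi)$. Put $\Pi=I-e_1e_1^\top$ and $w=\Pi\theta$.

**The manifold of stable minima –** Fix $(b,\xi)$. For $k\in\{1,2\}$, let $\mathcal M_k$ be the set of tuples $(Z,\theta^1,\dots,\theta^k)$ such that $X$ is in the interior of $\mathcal G_{2K}$ and the $\theta^a$ are distinct critical points with $\lambda>\delta_0$.

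The projection $\mathcal M_k\to\mathcal Z$ is a local diffeomorphism. We give $\mathcal M_k$ the pulled-back Euclidean metric and the finite measure
$$\mathfrak m(\mathcal A)=\mathbb E_Z\,\#\{\text{points of }\mathcal A\text{ above }Z\}.$$
For a $C^1$ field $V:\mathcal M_k\to\mathcal Z$, put $\mathcal DV=\operatorname{tr}(Z^\top V)-\operatorname{div}V$. Gaussian integration by parts and a partition of unity give, for Lipschitz $\rho$ with compact support,
$$\int\rho\,\mathcal DV\,d\mathfrak m=\int\partial_V\rho\,d\mathfrak m.\tag{17}$$

**Assuming that Theorem 2 fails –** The constant $\kappa$ will be fixed in Lemma 11. Suppose that part $k$ of the theorem fails for some $Q,\eta$ and every $c,\varepsilon$. Apply this with $c=\varepsilon=1/j$, take $d=d_j$ sufficiently large, and condition on $(b,\xi)$. We obtain a sequence $d\to\infty$, numbers $\varepsilon_d\to0$, and deterministic vectors $(b,\xi)$ with two properties.

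First, the empirical law of $(b_i,\xi_i)$ converges to $\mu$, together with its second moments. Second, let $\mathcal B_d\subset\mathcal M_k$ consist of the tuples above good data that are counted in part $k$, with $\varepsilon=\varepsilon_d$. Then
$$\mathbb P_Z\Big(\#\{\text{points of }\mathcal B_d\text{ above }Z\}>e^{-\varepsilon_da_d}N_{\delta_0}(Q_\eta)^k\Big)\ge\frac1d.\tag{18}$$

**Proposition 8.** *Along a subsequence there are nonempty compact sets $\mathcal A_d\subset\mathcal B_d$, radii $r_d=o(\sqrt d)$, and probability measures $\pi_d$ carried by the $r_d$-neighbourhood of $\mathcal A_d$, such that for every $C^1$ field $V$,*
$$|\mathbb E_{\pi_d}\mathcal DV|\le o(\sqrt d)\,\sup_{\operatorname{supp}\pi_d}|V|.\tag{19}$$
*On these neighbourhoods, $q^a,t^a,\tau_z^a$ and $w^a\cdot w^{a'}$ converge uniformly to constants. For $k=1$, $\hat\nu$ converges uniformly as well. For $k=2$ in regime (a), $s=|\theta^1-\theta^2|$ lies in $[cs_d,Cs_d]$ for some deterministic $s_d\ge c/\sqrt d$.*

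*Proof.* Partition $\mathcal B_d$ according to the following quantities:

- the listed scalars, in intervals of length $1/\log d$;
- the number $N_{\delta_0}(Q_\eta)$, in dyadic intervals;
- for $k=2$, the distance $s$, in dyadic intervals;
- for $k=1$, the measure $\hat\nu$, in at most $d$ sets of diameter $o(1)$.

The last choice is possible because laws with bounded second moment form a compact set. By Lemmas 4 and 6, there are at most $d^C$ cells.

By (18) and inner regularity, some cell contains a compact set $\mathcal A=\mathcal A_d$ with the following properties. For some $N_0\ge1$, we have $N_{\delta_0}(Q_\eta)\le N_0$ on the projection of $\mathcal A$, and
$$\mathfrak m(\mathcal A)\ge2e^{-\Lambda_d}N_0^k,\qquad \Lambda_d=\varepsilon_da_d+C\log d.$$
Set $r=r_d=r_0$ in regime (a), and $r=r_d=\sqrt{\Lambda_d}$ in regime (b). In both cases $r\le r_*$, $r=o(\sqrt d)$ and $\Lambda_d/r=o(\sqrt d)$. Let $\mathcal A^r$ be the open $r$-neighbourhood of $\mathcal A$ for the path distance. By Lemmas 6 and 7, it is relatively compact in $\mathcal M_k$.

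We claim that $\mathfrak m(\mathcal A^r)\le N_0^k$. Fix $Z$ in the projection of $\mathcal A^r$, and choose $Z_0$ in the projection of $\mathcal A$ with $|Z-Z_0|<r$. Every point of $\mathcal A^r$ above $Z$ is the endpoint of a path of length less than $r$ from $\mathcal A$. By Lemma 7, it can be continued further along the segment $[Z,Z_0]$. It ends at a tuple of $\delta_0$-stable minima above $Z_0$, with overlaps in $Q_\eta$. Continuation along a fixed segment is injective, by uniqueness of lifts of the reversed segment. So at most $N_0^k$ points of $\mathcal A^r$ lie above $Z$, which proves the claim.

Now put
$$\rho=\big(e^{-\Lambda_d\operatorname{dist}(\cdot,\mathcal A)/r}-e^{-\Lambda_d}\big)_+,\qquad d\pi_d=\frac{\rho\,d\mathfrak m}{\int\rho\,d\mathfrak m}.$$
We have $e^{-\Lambda_d}\mathfrak m(\mathcal A^r)\le\mathfrak m(\mathcal A)/2\le\int\rho\,d\mathfrak m$. Also $|\nabla\rho|\le(\Lambda_d/r)(\rho+e^{-\Lambda_d})\mathbf 1_{\mathcal A^r}$ almost everywhere. Hence
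$$\int|\nabla\rho|\,d\mathfrak m\le2(\Lambda_d/r)\int\rho\,d\mathfrak m,$$
and (17) gives (19).

The convergence claims follow from the partition, Lemma 7 and compactness. In regime (a), $s$ changes by at most $C/\sqrt d$ on the way from $\mathcal A$ to $\mathcal A^r$, while $s\ge c/\sqrt d$ everywhere. This gives the last claim. ∎

## Appendix C. Derivation of the replica symmetric equations, and rigidity

We continue with the sequence of Appendix B. Bars denote the limits in Proposition 8. For $k=2$, the limits $\bar q$ and $\bar\tau$ are the same for both minima. Put $\varrho_{aa'}=\lim w^a\cdot w^{a'}$ and $\sigma^2=\varrho_{aa}=1-\bar q^2$.

Let $\langle\cdot\rangle$ denote the average over $\pi_d$ and a uniform index $i\le n$. Under this average, along a further subsequence, $(y_i^a,A_{z,i}^a,b_i,\xi_i)_{a,z}$ converges in law to some $(Y^a,A_z^a,B,\Xi)_{a,z}$. Write $D^a=\ell''(Y^a,\Xi)$, and let $\mathcal F$ be the σ-field generated by the $Y^a$, $B$ and $\Xi$.

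A *test function* is a continuous, compactly supported function $F(y^1,\dots,y^k,b,\xi)$ with continuous derivatives in the $y^a$. We drop the index $a$ when only one minimum is involved.

### C.1 The resolvent

**Lemma 9.** *For each minimum and each $z\in\{0,z_*\}$, we have $1+\bar\tau_zD\ge c$ almost surely, and*
$$\mathbb E[A_z\mid\mathcal F]=\frac{\bar\tau_z}{1+\bar\tau_zD}.\tag{20}$$
*Moreover, $u_z=\bar\tau_zD/(1+\bar\tau_zD)$ satisfies*
$$\mathbb Eu_z=\frac1\alpha+(\bar t+z)\bar\tau_z,\qquad \alpha\,\mathbb Eu_0^2\le1-c.\tag{21}$$

*Proof.* Let $f_i=F(y_i^1,\dots,y_i^k,b_i,\xi_i)$ for a test function $F$, and take $V=\mathrm{diag}(f)XG_z\Pi$. Then $|V|\le Cn$ and
$$\operatorname{tr}(Z^\top V)=n\sum_if_iA_{z,i}+O(n).$$
The divergence of $V$ is the trace of $W\mapsto\partial_WV$ on $\mathcal Z$. By (13), this map is a sum of three parts.

- The map $W\mapsto\mathrm{diag}(f)(I-XG_zX^\top D/n)WG_z\Pi$ has trace $(n\tau_z+O(1))\sum_if_i(1-A_{z,i}D_i)$.
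- The map $W\mapsto-\mathrm{diag}(f)XG_zW^\top DXG_z\Pi/n$ has trace $-\sum_if_iD_i|\Pi G_zx_i|^2/n=O(n)$.
- The map $W\mapsto\mathrm{diag}(\dot f)XG_z\Pi+\mathrm{diag}(f)XR_z[W]\Pi$ depends only on the $(\dot y^a,\dot\theta^a)$, so it has rank $O(n)$. By Lemma 5 it has norm $O(\sqrt n)$, so its trace is $O(n^{3/2})$.

Thus
$$\mathcal DV=n\sum_if_i\big[A_{z,i}(1+\tau_zD_i)-\tau_z\big]+O(n^{3/2}).$$
Divide by $n^2$ and use (19). We obtain $(1+\bar\tau_zD)\,\mathbb E[A_z\mid\mathcal F]=\bar\tau_z$. Since $0\le A_z\le C$, this proves the lower bound and (20).

Taking the trace of $G_z(H-z)$ gives
$$\frac1n\sum_iA_{z,i}D_i=\frac{d-1}{n}+(t+z)\tau_z.$$
The summands are bounded by Lemma 4, so the first identity in (21) follows.

Divide this identity by $\bar\tau_z$ and subtract its two instances. This gives
$$(\bar\tau_{z_*}-\bar\tau)\big(1-\alpha\,\mathbb E[u_0u_{z_*}]\big)=\alpha z_*\bar\tau\bar\tau_{z_*}.$$
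Now $0\le\tau_{z_*}-\tau=z_*\operatorname{tr}(GG_{z_*})/n\le\tau$. Hence $1-\alpha\,\mathbb E[u_0u_{z_*}]\ge\alpha z_*\bar\tau_{z_*}\ge c$. Finally, $u_0$ and $u_{z_*}$ have the same sign and $|u_0|\le|u_{z_*}|$, so $u_0^2\le u_0u_{z_*}$. ∎

### C.2 The cavity fields

Define the vectors $g^a=y^a-q^ab+\tau^ap^a$. For any $C^1$ function $f:\mathcal M_k\to\mathbb R^n$, we claim that
$$\mathcal D\big(f(w^a)^\top\big)=f\cdot g^a-\sum_i\partial_{e_i(w^a)^\top}f_i+O(|f|/\sqrt n).\tag{22}$$
Indeed, $\operatorname{tr}(Z^\top fw^\top)=f\cdot(y-qb)$, and (12) gives
$$\sum_{j\ge2}\partial_{e_ie_j^\top}w_j=-\tau p_i+\frac{p_iG_{11}-D_i\,x_i\cdot Gw}{n}.$$
By Lemma 4, the last fraction contributes $O(|f|/\sqrt n)$ when summed against $f_i$.

**Lemma 10.** *We have $\sigma>0$, and $1+\bar\tau\ell''\ge c$ on all of $\mathbb R\times\mathcal Y$. The variables*
$$\mathsf g^a=Y^a-\bar qB+\bar\tau\ell'(Y^a,\Xi)$$
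*are jointly $\mathcal N(0,\varrho)$ and independent of $(B,\Xi)$. The squares of $y_i^a$, $p_i^a$ and $g_i^a$ are uniformly integrable under $\langle\cdot\rangle$.*

*Proof.* Apply (22) with $f$ given by a test function. Equations (14), (19) and (20) yield
$$\mathbb E[F\mathsf g^a]=\sum_{a'}\varrho_{aa'}\,\mathbb E\Big[\frac{\partial_{y^{a'}}F}{1+\bar\tau D^{a'}}\Big].\tag{23}$$

Suppose that $\sigma=0$. Then (23) gives $\mathsf g=0$. Also $Y=\bar qB$, because $|y-qb|\le C\sqrt n|w|$. So $\ell'(\bar qB,\Xi)=0$ almost surely, with $\bar q\in Q\cap\{-1,1\}$. This contradicts admissibility.

Next condition on $(B,\Xi)=(b,\xi)$. Let $\nu$ be the conditional law of $Y$, and put $\mathsf g(y)=y-\bar qb+\bar\tau\ell'(y,\xi)$. By Lemma 9, $\mathsf g'\ge c$ holds $\nu$-almost everywhere, so $\tilde\nu=\nu/\mathsf g'$ is a finite positive measure equivalent to $\nu$. Using a countable dense family of test functions in (23), for almost every $(b,\xi)$ we get
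$$\int F\mathsf g\mathsf g'\,d\tilde\nu=\sigma^2\int F'\,d\tilde\nu\qquad\text{for all }F\in C_c^1(\mathbb R).$$
Replacing $F$ by $Fe^{\mathsf g^2/2\sigma^2}$ shows that $\tilde\nu$ is a positive multiple of $e^{-\mathsf g^2/2\sigma^2}dy$. Thus $\nu$ has full support. By continuity, $1+\bar\tau\ell''\ge c$ on all of $\mathbb R\times\mathcal Y$.

We may now take $F=\Psi(\mathsf g^1,\dots,\mathsf g^k)\psi(b,\xi)$ in (23), with $\Psi\in C_c^1$ and $\psi\in C_c$. This gives
$$\mathbb E[\mathsf g^a\Psi\mid B,\Xi]=\sum_{a'}\varrho_{aa'}\,\mathbb E[\partial_{a'}\Psi\mid B,\Xi].$$
This is Stein's characterization of $\mathcal N(0,\varrho)$, which also holds for singular $\varrho$.

Finally, apply (22) to $f=y-\bar qb+\bar\tau p$. We have $f\cdot g=|f|^2+o(n)$. The quantities $(1+\bar\tau D_i)\chi_i$ are bounded by (14), and their mean tends to $1$ by (20). Hence $\langle f_i^2\rangle\to\sigma^2=\mathbb E\mathsf g^2$. Together with convergence in law, this makes $f_i^2$ uniformly integrable. The same holds for $b_i^2$ and $\xi_i^2$. Since $1+\bar\tau\ell''\ge c$, we have
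$$|y_i|+|p_i|\le C(1+|f_i|+|b_i|+|\xi_i|),$$
which completes the proof. ∎

### C.3 The replica symmetric equations

Put $U^a=\bar\tau\ell'(Y^a,\Xi)$. Given $(B,\Xi)$, it is a Lipschitz function of $\mathsf g^a$, and the function is the same for both minima. Its derivative $U'$ equals $u_0$.

**Lemma 11.** *There is $\kappa>0$, independent of $Q$ and $\eta$, such that $(\bar q,\bar\tau,\mathrm{Law}(Y,B,\Xi))\in\mathcal R_\kappa$. For $k=2$, we also have $s\to0$ uniformly on the neighbourhoods of Proposition 8.*

*Proof.* Pairing (5) with $e_1$ and with $w^{a'}$ gives
$$b\cdot p/n=tq,\qquad p^a\cdot(y^{a'}-q^{a'}b)/n=t^a\,w^a\cdot w^{a'}.$$
By uniform integrability we can pass to the limit:
$$\mathbb E[BU]=\bar q\bar\tau\bar t,\qquad \mathbb E\big[U^a(\mathsf g^{a'}-U^{a'})\big]=\bar\tau\bar t^a\varrho_{aa'}.$$
Gaussian integration by parts and (21) give $\mathbb E[U^a\mathsf g^{a'}]=\varrho_{aa'}(1/\alpha+\bar\tau\bar t^a)$. Therefore
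$$\alpha\,\mathbb E[U^aU^{a'}]=\varrho_{aa'}.\tag{24}$$
Together with (21) and Lemma 10, this proves (7). We take for $\kappa$ the smaller of the constants in (21) and Lemma 10.

For $k=2$, put $r=\varrho_{12}/\sigma^2$. Conditionally on $(B,\Xi)$, expand $U^a$ in orthonormal Hermite polynomials of $\mathsf g^a/\sigma$, with coefficients $c_j$. Since $1-r^j\le j(1-r)$ on $[-1,1]$,
$$\mathbb E(U^1-U^2)^2=2\,\mathbb E\sum_jc_j^2(1-r^j)\le2(\sigma^2-\varrho_{12})\,\mathbb EU'^2.$$
By (24), the left side equals $2(\sigma^2-\varrho_{12})/\alpha$. Since $\alpha\,\mathbb EU'^2<1$, we get $\varrho_{12}=\sigma^2$, that is, $s\to0$. ∎

For $k=1$, the profiles on $\mathcal A_d$ converge to a point of $\mathcal R_\kappa$. This contradicts the definition of $\mathcal B_d$ and proves part 1 of Theorem 2.

For $k=2$ in regime (b), $s\to0$ contradicts the separation in Lemma 7. It remains to treat $k=2$ in regime (a).

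### C.4 Nearby minima coincide

Here $s$ is comparable to $s_d$, where $c/\sqrt d\le s_d\to0$. Define
$$\zeta=\frac{\Delta y+\bar\tau\Delta p}{s_d},\qquad \beta=\frac{|w^1|^2-|w^2|^2}{|w^1+w^2|^2},\qquad v=\frac{(1-\beta)w^1-(1+\beta)w^2}{s_d}.$$
Lemma 6 gives $|\zeta|\le C\sqrt n$. Since $|w^1+w^2|\to2\sigma>0$, we have $|\beta|\le Cs_d$ and $|v|\le C$. By construction $v\cdot(w^1+w^2)=0$, so
$$v\cdot w^1=-v\cdot w^2=\tfrac12\,v\cdot(w^1-w^2)=O(s_d).\tag{25}$$

We show that $\zeta_i^2$ is uniformly integrable. Fix $J\ge1$. Choose an odd $C^1$ function $\psi$ with $0\le\psi'\le1$, with $\psi=0$ on $[-J,J]$, and with $\psi'=1$ outside $[-2J,2J]$. Put $f_i=\psi(\zeta_i)$ and $V=fv^\top$, so that $|V|\le C\sqrt n$.

Apply (22) to the two terms of $V$. The errors are $O(1/s_d)=O(\sqrt n)$. Differentiating $\beta$ contributes $s_d^{-1}\partial_{f(w^1+w^2)^\top}\beta$, which is also $O(\sqrt n)$ by Lemma 5. Thus
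$$\mathcal DV=f\cdot\frac{(1-\beta)g^1-(1+\beta)g^2}{s_d}-\sum_i\partial_{e_iv^\top}f_i+O(\sqrt n).\tag{26}$$

By (14) and (25),
$$\Big|\sum_i\partial_{e_iv^\top}f_i\Big|\le C\,\#\{i:|\zeta_i|>J\}+\frac C{s_d}\le\frac{Cn}{J^2}+C\sqrt n.$$
The vector paired with $f$ in (26) equals $\zeta+h$, where
$$h=(\tau^1-\bar\tau)\frac{\Delta p}{s_d}+\frac{\tau^1-\tau^2}{s_d}\,p^2-\frac{q^1-q^2}{s_d}\,b-\frac\beta{s_d}(g^1+g^2).$$
By Lemma 6, the first term has norm $o(\sqrt n)$ and the other scalar coefficients are bounded. So $h_i^2$ is uniformly integrable, by Lemma 10.

Now (19) and (26) give
$$\limsup_d\,\langle\zeta_i\psi(\zeta_i)\rangle\le\frac C{J^2}+C\limsup_d\,\big\langle h_i^2\mathbf 1_{\{|\zeta_i|>J\}}\big\rangle^{1/2},$$
with $C$ independent of $J$. Since $\langle\mathbf 1_{\{|\zeta_i|>J\}}\rangle\le C/J^2$, the right side tends to zero as $J\to\infty$. We have $x\psi(x)\ge0$ everywhere, and $x\psi(x)\ge x^2/2$ for $|x|\ge4J$. Hence $\zeta_i^2$ is uniformly integrable.

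Finally, $1+\bar\tau\ell''\ge c$ implies $|\Delta y_i|+|\Delta p_i|\le Cs_d|\zeta_i|$. Substituting this in (15) and dividing by $s_d^2$ gives
$$c\le\big\langle\min\{1,s_d^2\zeta_i^2\}\,\zeta_i^2\big\rangle.$$
The right side tends to zero, because $s_d\to0$ and $\zeta_i^2$ is uniformly integrable. This contradiction proves part 2 of Theorem 2. ∎
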